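# An optimal lower bound for the strange term in parabolic Dirichlet problems with variable coefficients and moving holes

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Jurado and Casado-Díaz showed that, for holes which do not move, replacing the Laplacian by coefficients in the class $M_\alpha^\beta$ multiplies the strange term of a homogenized parabolic Dirichlet problem by a factor $F\in[\alpha,\beta]$. We determine how small $F$ can be when the holes move. If the strange term for the heat equation is a bounded function, then $F\ge c\min\{\alpha,\alpha^{1/4}\beta^{-3/4}\}$, with $c$ an absolute constant. In dimension $N\ge2$, with nonsymmetric matrices allowed, this is attained for all $\alpha\le\beta$, up to a factor depending only on $N$. For a constant conductivity $a\ge1$ the optimal order is $a^{-1/2}$. The same results hold for the parabolic capacity of compact sets.

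## 1. Introduction

This paper concerns the zero order term which appears when a parabolic equation is homogenized in a perforated domain, and its dependence on the material. Let $\Omega\subset\mathbb R^N$ be bounded and open, and let $Q_T=\Omega\times(0,T)$. Given holes $H_n\subset Q_T$ and matrices $A_n$ with ellipticity constants $\alpha\le\beta$ (see Definition 2.1), consider

$$\begin{cases}\partial_ty_n-\operatorname{div}A_n(x,t)\nabla y_n=f&\text{in }Q_T\setminus\overline H_n,\\ y_n=0&\text{on }H_n\cup(\Omega\times\{0\})\cup(\partial\Omega\times(0,T)).\end{cases}\tag{1.1}$$

For cylindrical holes, the compactness theorem of Calvo-Jurado and Casado-Díaz [2, Theorem 3.1] gives, for a subsequence, the limit equation

$$\partial_ty-\operatorname{div}A(x,t)\nabla y+F(x,t)\,y\,\mu=f.\tag{1.2}$$

Here $A$ is the H-limit of $A_n$, $\mu$ is the "strange term" (see [3,4]) which the same holes produce for the Laplacian, and

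$$\alpha\le F\le\beta.\tag{1.3}$$

The relaxed design problems of [2] are posed in the class defined by (1.3). In particular, materials which conduct better than the reference material never produce a smaller strange term.

We study how much of (1.3) survives when the holes depend on time. Set

$$F_-=\min\{\alpha,\ \alpha^{1/4}\beta^{-3/4}\},\qquad F_+=\max\{\beta,\ \beta^{1/4}\alpha^{-3/4}\}.\tag{1.4}$$

For any sequence of holes whose strange term $\mu$ for the heat equation belongs to $L^\infty(Q_T)$, we obtain (1.2) with

$$cF_-\le F\le c^{-1}F_+,\tag{1.5}$$

where $c>0$ is an absolute constant (Theorem 4.1). For $N\ge2$, the lower bound is attained for all $\alpha\le\beta$, up to a factor depending on $N$ (Theorem 5.2). Thus, for $\beta\ge1$,

$$\inf F\asymp\beta^{-1/2}\ \text{ when }A_n=\beta I,\qquad \inf F\asymp\beta^{-3/4}\ \text{ when }A_n\text{ ranges over }M_1^\beta,\tag{1.6}$$

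whereas (1.3) would give $F=\beta$ and $F\ge1$, respectively. In the example with exponent $3/4$, the matrices are nonsymmetric and converge in measure to the identity. We prove that the upper bound in (1.5) is optimal only when $\alpha\beta\ge1$ or $\alpha=\beta$.

These results come from an estimate for the parabolic capacity, which holds for all compact sets (Theorem 3.4). It is classical that the capacities of different uniformly parabolic operators are equivalent. This follows from the work of Lanconelli [8] on Gaussian kernels (see also [9], and [6] for a recent use), and from the variational characterization of Pierre [11]. The usual energy argument, given in Lemma 3.2, yields the exponent $1$ in both cases of (1.6). To our knowledge, neither the improvement of this exponent nor the matching examples were known.

The main new tool is Proposition 3.3: the heat energy of a *nonnegative* source grows at most like the square root of the conductivity. Its proof uses Wiener's quadratic variation [14] and the elementary inequality behind the Modica–Mortola theorem [10]. The examples combine a Cantor staircase with a shear flow at every scale. Cantor sets with parabolic scaling have long provided examples in heat potential theory (see, e.g., [7,13]). To pass between capacities and strange terms, we adapt the capacity method (see [5]) and the oscillating test functions of [3].

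## 2. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb R^N)$, and $P_h=e^{h\Delta}$. Integrals of functions of $(x,t)$ are over $\mathbb R^{N+1}$ unless otherwise indicated. A box is a product of bounded open intervals. We denote by $\mathcal P$ the set of nonnegative bounded measurable functions with compact support in $\mathbb R^{N+1}$.

**Definition 2.1.** For $0<\alpha\le\beta$ and $D\subset\mathbb R^{N+1}$, $M_\alpha^\beta(D)$ is the set of measurable matrices, not necessarily symmetric, such that

$$A\xi\cdot\xi\ge\alpha|\xi|^2,\qquad|A\xi|^2\le\beta A\xi\cdot\xi,\qquad\forall\xi\in\mathbb R^N,\ \text{a.e. in }D.\tag{2.7}$$

This is the class of Murat and Tartar used in [2]. Note that $M_\alpha^\alpha=\{\alpha I\}$.

We set $L_A=\partial_t-\operatorname{div}A\nabla$ and $L_A^*=-\partial_t-\operatorname{div}A^T\nabla$. For $A\in M_\alpha^\beta(\mathbb R^{N+1})$ and $\nu$ bounded with compact support, $G_A\nu$ is the energy solution of $L_Au=\nu$ which vanishes for very negative $t$. Likewise, $G_A^*\nu$ is the solution of $L_A^*v=\nu$ which vanishes for large $t$. The energy of $\nu$ is
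$$E_A(\nu)=\int\nu\,G_A\nu.$$
When $A=aI$, we use the subscript $a$.

Besides the maximum principle, we use the following known results (see [1] for the first two and [15] for the third). The constants depend on the coefficients only through $\alpha,\beta$.

* **(P1)** $G_A$ has a nonnegative kernel $\Gamma_A(x,t;y,s)$, $t>s$. It has integral one in $x$ and in $y$, and is at most $C(t-s)^{-N/2}e^{-|x-y|^2/(C(t-s))}$.
* **(P2)** If $L_{A_n}u_n=f_n$ in an open set, with $f_n$ bounded in $L^\infty$ and $u_n$ bounded in $L^1$, then $u_n$ is locally bounded in a Hölder space and $\nabla u_n$ is locally bounded in $L^2$. The same holds for $L^*_{A_n}$.
* **(P3)** Every sequence in $M_\alpha^\beta(Q_T)$ has a subsequence which H-converges, in the parabolic sense, to some $A\in M_\alpha^\beta(Q_T)$. Along it, if $u_n$ is as in (P2), $f_n=f$ and $u_n\to u$, then $L_Au=f$.

If $A_n\to A$ locally in measure, the energy estimate gives $G_{A_n}\nu\to G_A\nu$ in $L^2_{loc}$. By (P1) and (P2), $\Gamma_{A_n}\to\Gamma_A$ then holds locally uniformly in $\{t>s\}$.

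**Definition 2.2.** The forward and backward potentials of $V\in\mathcal P$ are the solutions of

$$u=G_A\big(V(1-u)\big),\qquad v=G_A^*\big(V(1-v)\big).\tag{2.8}$$

They take values in $[0,1]$, and duality gives $\int Vu=\int Vv$. We define
$$\operatorname{Cap}_A(V)=\int V(1-u)=\int V(1-v).$$
This equals $\int_{\mathbb R^N}u(x,t)\,dx$ for large $t$, and so it increases with $V$. For $H$ open and bounded, we set $\operatorname{Cap}_A(H)=\lim_{l\to\infty}\operatorname{Cap}_A(l1_H)$. For a compact set, we take the infimum over its open neighborhoods. This is the usual parabolic, or thermal, capacity.

As in [2], it is convenient to include (1.1) in a larger class. For $V:Q_T\to[0,\infty]$ measurable and $f\in L^2(0,T;H^{-1}(\Omega))$, consider

$$L_Ay+Vy=f\ \text{ in }Q_T,\qquad y\in L^2(0,T;H_0^1(\Omega)),\qquad y(\cdot,0)=0.\tag{2.9}$$

If $V$ is unbounded, the solution is the weak limit, as $l\to\infty$, of the solutions for $\min\{V,l\}$. It exists by monotonicity when $f\ge0$, and in general by linearity, density and the energy estimate.

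We identify a set $H$ with the function equal to $+\infty$ on $H$ and zero elsewhere. If $H$ is a finite union of boxes, (2.9) is the ordinary Dirichlet problem (1.1), solved successively on the time intervals where the section of $H$ is constant.

**Definition 2.3.** We write $(A_n,V_n)\to(A,V)$ if, for every $f$, the corresponding solutions of (2.9) converge weakly in $L^2(0,T;H^1_0(\Omega))$.

**Remark 2.4.** It is enough to check this for $0\le f\le1$. For such $f$, the error made by truncating $V_n$ is at most the error for $f=1$. Hence we can replace $V_n$ by $\min\{V_n,l_n\}$ if $l_n$ grows fast enough. For $V$ bounded and $0\le f\le1$, the maximum principle and the test functions $\min\{y/\varepsilon,1\}$ give

$$0\le y\le t,\qquad\int_{Q_T}Vy\le|Q_T|.\tag{2.10}$$

## 3. Estimates for the parabolic capacity

We begin with two lemmas of a classical type. The first is an analytic form of the second moment method.

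**Lemma 3.1.** *Let $A\in M_\alpha^\beta(\mathbb R^{N+1})$ and $V,\nu\in\mathcal P$, and let $u,v$ be given by (2.8).*

(i) *If $G_A\nu\ge\lambda>0$ a.e. on $\{V>0\}$, then $\operatorname{Cap}_A(V)\le\lambda^{-1}\int\nu$.*

(ii) *If $\nu=V\varphi$, with $\varphi\ge0$ bounded, then*
$$\Big(\int\nu\Big)^2\le\operatorname{Cap}_A(V)\Big(2E_A(\nu)+\int V\varphi^2\Big).\tag{3.11}$$
*Consequently, $(\int\nu)^2\le2\operatorname{Cap}_A(H)E_A(\nu)$ for every $\nu\in\mathcal P$ vanishing outside a bounded open set $H$.*

(iii) *If $\varphi=1-u$ and $\nu=V\varphi$, then $E_A(\nu)+\int V\varphi^2=\int\nu=\operatorname{Cap}_A(V)$.*

**Proof.** Set $w=G_A\nu$. Duality gives $\int wV(1-v)=\int\nu v\le\int\nu$, which proves (i). In case (ii), it gives
$$\int\nu=\int(w+\varphi)V(1-v).$$
Since $L_A(w^2)\le2w\nu$, we have $\int w^2V(1-v)\le2\int w\nu v$. Therefore
$$\int(w+\varphi)^2V(1-v)\le2\int w\nu v+2\int w\nu(1-v)+\int V\varphi^2,$$
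and (3.11) follows from the Cauchy–Schwarz inequality. For the consequence, take $V=l1_H$, $\varphi=\nu/l$, and let $l\to\infty$. In case (iii), $w=u$ and $u+\varphi=1$. ∎

**Lemma 3.2.** *For $A\in M_\alpha^\beta(\mathbb R^{N+1})$, $b>0$ and $V\in\mathcal P\setminus\{0\}$, the ratio $r=\operatorname{Cap}_A(V)/\operatorname{Cap}_b(V)$ satisfies*
$$r+\frac1r\le\frac\beta b+\frac b\alpha.\tag{3.12}$$

**Proof.** Let $u$ be the forward potential for $A$, and $v$ the backward potential for $bI$. Using each as a test function in the equation of the other, we get
$$\operatorname{Cap}_A(V)-\operatorname{Cap}_b(V)=\int V(v-u)=\int(A-bI)\nabla u\cdot\nabla v.$$
The energy estimates give $\int A\nabla u\cdot\nabla u\le\operatorname{Cap}_A(V)$ and $b\int|\nabla v|^2\le\operatorname{Cap}_b(V)$. By (2.7),
$$|(A-bI)\xi|^2\le(\beta-2b+b^2/\alpha)\,A\xi\cdot\xi.$$
Hence $(r-1)^2\le(\beta/b+b/\alpha-2)r$. ∎

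We now improve this estimate. Writing $\nu_t=\nu(\cdot,t)$, and $\hat\nu$ for the unitary Fourier transform in $(x,t)$, we have

$$E_a(\nu)=\iint_{s<t}\langle\nu_t,P_{a(t-s)}\nu_s\rangle\,ds\,dt=\int\frac{a|\xi|^2}{a^2|\xi|^4+\tau^2}\,|\hat\nu|^2\,d\xi\,d\tau.\tag{3.13}$$

So $E_a/a$ is nonincreasing in $a$, and $aE_a$ is nondecreasing. For sources of variable sign, $E_a/E_1$ can be arbitrarily close to $a$, as one sees by concentrating $\hat\nu$ where $|\tau|/|\xi|^2$ is large. Positivity changes the exponent.

**Proposition 3.3.** *There is an absolute constant $C$ such that, for every $N\ge1$,*
$$E_a(\nu)\le C\sqrt{a/b}\;E_b(\nu),\qquad\forall\nu\in\mathcal P,\quad0<b\le a.\tag{3.14}$$

**Proof.** By a change of the time scale, we can assume $b=1$.

*Step 1. A seminorm.* For $g\in H^1(\mathbb R)$, let
$$W(g)=\sup\sum_i|g(r_{i+1})-g(r_i)|^2,$$
where the supremum is over finite increasing sequences. Then $W^{1/2}$ is a seminorm. From $|p-q|^2\le2\big|p|p|-q|q|\big|$ we get $W(g)\le4\int_{\mathbb R}|gg'|$. Taking arithmetic progressions as sequences, we get
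$$\int_{\mathbb R}|g(s+r)-g(s)|^2ds\le rW(g),\qquad r>0.$$

If $g\ge0$, then $W(g)$ is the sum of the corresponding suprema over the closures of the components of $\{g>0\}$. Indeed, since $(p-q)^2\le p^2+q^2$ for $p,q\ge0$, inserting a zero of $g$ in a sequence does not decrease the sum. It follows that
$$W(g_1+g_2)=W(g_1)+W(g_2)\qquad\text{if }g_1,g_2\ge0,\ g_1g_2=0.$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$. For a Lipschitz function $g$ on $\mathbb R^N$ which decreases rapidly together with its gradient, define a seminorm by
$$[g]^2=\mathbb E\Big(|Z|\int_{Z^\perp}W\big(r\mapsto g(x+rZ)\big)\,dx\Big).$$
Since $\mathbb E|Z\cdot\xi|^2=|\xi|^2$, the first property of $W$ gives
$$[g]^2\le4\|g\|\,\|\nabla g\|.\tag{3.15}$$
The second one, together with Plancherel's theorem and $se^{-s}\le1-e^{-s}$, gives
$$4h\|\nabla P_hg\|^2\le\mathbb E\,\|g(\cdot+2\sqrt hZ)-g\|^2\le2\sqrt h\,[g]^2.\tag{3.16}$$
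For $g_1,g_2\ge0$ and $\omega=\min\{g_1,g_2\}$, the third one gives $[g_1-\omega]^2+[g_2-\omega]^2=[g_1+g_2-2\omega]^2$. By the triangle inequality,
$$\big([g_1]^2+[g_2]^2\big)^{1/2}\le[g_1+g_2]+4[\omega].\tag{3.17}$$

*Step 2. Two integrals controlled by the energies.* Write $E_\lambda=E_\lambda(\nu)$, and set
$$g_{h,t}=P_h\int_t^{t+h}\nu_s\,ds\ \ge0,\qquad S=\int_1^\infty E_\lambda\frac{d\lambda}{\lambda^2}.$$
The first expression in (3.13) is bounded uniformly in $a$, so $S<\infty$. For $a\ge1$, we have

$$\begin{aligned}D_a&:=\int_0^\infty\!\!\int_{\mathbb R}\|\nabla P_{(a-1)h}\,g_{h,t}\|^2dt\,\frac{dh}h\\&=\int\frac{|\xi|^2}{\tau^2}\log\Big(1+\frac{\tau^2}{4a^2|\xi|^4}\Big)|\hat\nu|^2d\xi\,d\tau=2\int_{2a}^\infty E_\lambda\frac{d\lambda}{\lambda^2}.\end{aligned}\tag{3.18}$$

The first equality uses $\int_0^\infty2e^{-ph}(1-\cos\tau h)\,dh/h=\log(1+\tau^2/p^2)$. The second follows by integrating (3.13). In particular, $D_1\le2S$. Since $E_\lambda\ge aE_a/\lambda$ for $\lambda\ge a$, we also get $E_a\le4aD_a$.

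For $s<s'$, the set of $t$ such that $t<s<t+h<s'<t+2h$ has measure at most $s'-s$, and it is empty unless $2h>s'-s$. The substitution $2h=\lambda(s'-s)$ then gives

$$\int_0^\infty\!\!\int_{\mathbb R}\langle g_{h,t},g_{h,t+h}\rangle\,dt\,\frac{dh}{h^2}\le2\int_1^\infty\!\!\iint_{s<s'}\langle\nu_{s'},P_{\lambda(s'-s)}\nu_s\rangle\,ds\,ds'\frac{d\lambda}{\lambda^2}=2S.\tag{3.19}$$

*Step 3. Comparison of consecutive scales.* Take $g_1=g_{h,t}$, $g_2=g_{h,t+h}$, $\omega=\min\{g_1,g_2\}$ and $d=\|\nabla g_1\|^2+\|\nabla g_2\|^2$. Then
$$g_1+g_2=g_{2h,t}+w,\qquad w=(I-P_h)(g_1+g_2),$$
and
$$\|w\|^2\le2hd,\qquad\|\nabla w\|^2\le2d,\qquad\|\omega\|^2\le\langle g_1,g_2\rangle,\qquad\|\nabla\omega\|^2\le d.$$
From (3.15), (3.17) and Young's inequality, we deduce

$$[g_{h,t}]^2+[g_{h,t+h}]^2\le\tfrac54[g_{2h,t}]^2+C\big(h^{1/2}d+h^{-1/2}\langle g_{h,t},g_{h,t+h}\rangle\big).\tag{3.20}$$

Let
$$X=\int_0^\infty\!\!\int_{\mathbb R}[g_{h,t}]^2\,dt\,\frac{dh}{h^{3/2}}.$$
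By (3.15), the inner integral is $O(h^{3/2})$ as $h\to0$ and $O(h^{(1-N)/2})$ as $h\to\infty$. Hence $X<\infty$. Integrating (3.20) against $h^{-3/2}dt\,dh$ and using Step 2, we obtain
$$2X\le\tfrac54\sqrt2\,X+CS.$$
Since $\frac54\sqrt2<2$, this gives $X\le CS$.

*Step 4. Conclusion.* For $a\ge2$, (3.16) yields
$$E_a\le4aD_a\le\frac{2a}{\sqrt{a-1}}X\le C_0\sqrt a\,S,\tag{3.21}$$
with $C_0\ge1$ absolute. Put $\rho=16C_0^2$. In the definition of $S$, use $E_\lambda\le\lambda E_1$ for $\lambda\le\rho$, and (3.21) for $\lambda>\rho$. We get
$$S\le E_1\log\rho+2C_0\rho^{-1/2}S=E_1\log\rho+S/2.$$
Thus $S\le2E_1\log\rho$, and (3.21) proves (3.14) for $a\ge2$. For $1\le a\le2$, we have $E_a\le2E_1$. ∎

**Theorem 3.4.** *There is an absolute constant $c>0$ such that, for every $N\ge1$, $A\in M_\alpha^\beta(\mathbb R^{N+1})$ and $V\in\mathcal P$,*
$$cF_-\operatorname{Cap}_1(V)\le\operatorname{Cap}_A(V)\le c^{-1}F_+\operatorname{Cap}_1(V).\tag{3.22}$$
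*The same inequalities hold for all bounded open sets and all compact sets.*

**Proof.** Assume $V\ne0$, and let $b\le a$. Take $\varphi=1-u$ and $\nu=V\varphi$, where $u$ is the forward potential for $bI$. By (3.11) for $aI$, Proposition 3.3 and Lemma 3.1(iii),
$$\operatorname{Cap}_b(V)\le C\sqrt{a/b}\,\operatorname{Cap}_a(V).$$
Lemma 3.2 gives $\operatorname{Cap}_a(V)\le(a/b)\operatorname{Cap}_b(V)$. Now set
$$\gamma=\sqrt{\alpha\beta},\qquad\kappa=\sqrt{\beta/\alpha}.\tag{3.23}$$
The last two inequalities, and Lemma 3.2 with $b=\gamma$, give
$$\frac{\min\{\gamma,\gamma^{-1/2}\}}C\le\frac{\operatorname{Cap}_\gamma(V)}{\operatorname{Cap}_1(V)}\le C\max\{\gamma,\gamma^{-1/2}\},\qquad\frac1{2\kappa}\le\frac{\operatorname{Cap}_A(V)}{\operatorname{Cap}_\gamma(V)}\le2\kappa.$$
Since $F_-=\kappa^{-1}\min\{\gamma,\gamma^{-1/2}\}$ and $F_+=\kappa\max\{\gamma,\gamma^{-1/2}\}$, their product is (3.22). The statement for sets follows from Definition 2.2. ∎

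## 4. Homogenization results

The next theorem replaces (1.3) when the holes move.

**Theorem 4.1.** *Let $V_n:Q_T\to[0,\infty]$ be measurable, and assume $(I,V_n)\to(I,\mu)$ with $0\le\mu\in L^\infty(Q_T)$. For every sequence $A_n\in M_\alpha^\beta(Q_T)$, there exist a subsequence, with H-limit $A$, and a measurable function $F$ satisfying (1.5), such that $(A_n,V_n)\to(A,F\mu)$.*

**Proof.** By Remark 2.4, we can assume that each $V_n$ is bounded. Extend $A_n$ by $\alpha I$ outside $Q_T$. Below, $R$ denotes a closed dyadic cube of $\mathbb R^{N+1}$, of side $\ell(R)$, whose double $2R$ is contained in $Q_T$. We choose a subsequence such that $A_n$ H-converges to $A$ and the limits
$$p(R)=\lim_n\operatorname{Cap}_{A_n}(V_n1_R),\qquad p_1(R)=\lim_n\operatorname{Cap}_1(V_n1_R)$$
exist for all $R$. They are finite by Lemma 3.1(i) and Theorem 3.4.

Fix $0\le f\le1$, let $y_n$ be the solution of (2.9) for $(A_n,V_n)$, and set $\nu_n=V_ny_n$. By the energy estimate and (2.10), for a further subsequence, $y_n$ converges weakly to some $y$ and $\nu_n$ converges vaguely in $Q_T$ to a measure $\nu$.

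*Step 1.* Take $\phi\in C_c(Q_T)$, $0\le\phi\le1$, equal to one on an open set $U$. The functions
$$h_n=y_n+G_{A_n}(\phi\nu_n)$$
are bounded in $L^1(Q_T)$ and solve $L_{A_n}h_n=f$ in $U$. By (P2), they are locally uniformly bounded in $U$.

For $R\subset U$, let $v_n$ be the backward potential of $V_n1_R$ for $A_n$. The function $\sigma_n=V_n1_R(1-v_n)$ has integral $\operatorname{Cap}_{A_n}(V_n1_R)$. By duality,
$$\int h_n\sigma_n=\int_R\nu_n(1-v_n)+\int\phi\nu_nv_n,$$
and therefore
$$\int_R\nu_n\le\int h_n\sigma_n\le\int\phi\nu_n.\tag{4.24}$$

*Step 2.* Suppose for the moment that $\nu\in L^\infty_{loc}(Q_T)$. Then $\tilde y_n=h_n-G_{A_n}(\phi\nu)$ solves $L_{A_n}\tilde y_n=f-\nu$ in $U$. For $\chi\in C_c^\infty(Q_T)$,
$$\int(\tilde y_n-y_n)\chi=\int\phi(\nu_n-\nu)\,G_{A_n}^*\chi\to0,$$
because the functions $G^*_{A_n}\chi$ are uniformly bounded and equicontinuous. By (P2), $\tilde y_n\to y$ locally uniformly in $U$. Since $U$ is arbitrary, $y$ is continuous, and (P3) gives $L_Ay+\nu=f$ in $Q_T$.

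If $\phi$ is supported in $2R$, then $0\le h_n-\tilde y_n\le2\ell(R)\|\nu\|_{L^\infty(2R)}$. Passing to the limit in (4.24), and then letting $\phi$ decrease to $1_R$, we get

$$p(R)\min_Ry\le\int_R\nu\le p(R)\Big(\max_Ry+2\ell(R)\|\nu\|_{L^\infty(2R)}\Big).\tag{4.25}$$

*Step 3.* Apply the previous steps to the sequence $(I,V_n)$ with $f=1$. In this case, passing to the limit in distributions gives $\nu=\mu y$, which is bounded. Also, $y>0$ in $Q_T$ by the strong maximum principle. From (4.25) and Lebesgue's differentiation theorem,
$$\lim_{R\downarrow z}\frac{p_1(R)}{|R|}=\mu(z)\quad\text{for a.e. }z\in Q_T.$$
Moreover, $p_1(R)\le C_K|R|$ when $R$ is contained in a compact set $K\subset Q_T$.

By Theorem 3.4, the latter bound also holds for $p(R)$, and
$$\limsup_{R\downarrow z}\frac{p(R)}{|R|}=F(z)\mu(z)\quad\text{a.e.},$$
for some $F$ which satisfies (1.5) and does not depend on $f$.

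*Step 4.* Return to $(A_n,V_n)$. Given $K$, fix $\phi$ equal to one near $K$. The first inequality in (4.24) and the local bound for $h_n$ give
$$\limsup_n\int_R\nu_n\le C_K'|R|,\qquad\forall R\subset K.$$
Hence $\nu\in L^\infty_{loc}(Q_T)$ and Step 2 applies. Dividing (4.25) by $|R|$ and shrinking $R$, we find $\nu=F\mu y$ a.e. Thus $L_Ay+F\mu y=f$, and the initial condition follows from $0\le y\le t$. This problem has a unique solution, so the extraction depending on $f$ was unnecessary. ∎

Conversely, capacities can be realized as strange terms.

**Proposition 4.2.** *Let $H$ be a finite union of boxes and $M>0$. There exist finite unions of boxes $H_n$ with the following property. For every $A\in M_\alpha^\beta(\mathbb R^{N+1})$ which equals $aI$ for large $|t|$, there exist $A_n\in M_\alpha^\beta(Q_T)$, converging in measure to $aI$, such that*
$$(A_n,H_n)\to\big(aI,\ M\operatorname{Cap}_A(H)\big).$$
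*If $A=aI$ everywhere, then $A_n=aI$.*

**Proof.** Let $\varepsilon=1/n$, and define $r$ by $r^N=M\varepsilon^{N+2}$, so that $r/\varepsilon\to0$. On the cell
$$Y_n=(-\varepsilon/2,\varepsilon/2)^N\times(-\varepsilon^2/2,\varepsilon^2/2),$$
define $A_n(x,t)=A(x/r,t/r^2)$ and $H_n=\{(x,t):(x/r,t/r^2)\in H\}$. Extend both periodically. Only finitely many boxes meet $Q_T$, and the others play no role in (2.9). Clearly $A_n\to aI$ in measure.

By Remark 2.4, we can take $0\le f\le1$ and replace $H_n$ by $V_n=l_nr^{-2}1_{H_n}$, with $l_n\to\infty$ fast enough. By (2.10), $\partial_ty_n$ is bounded in $L^2(0,T;H^{-1}(\Omega))+L^1(Q_T)$. By the Aubin–Simon theorem [12], a subsequence of $y_n$ converges to some $y$, weakly in $L^2(0,T;H_0^1(\Omega))$ and strongly in $L^2(Q_T)$.

Let $v_n(x,t)$ be the backward potential of $l_n1_H$ for $A$, evaluated at $(x/r,t/r^2)$. Fix $\zeta\in C_c^\infty((-\frac12,\frac12)^{N+1})$, $0\le\zeta\le1$, equal to one near the origin. Set $\zeta_n(x,t)=\zeta(x/\varepsilon,t/\varepsilon^2)$, and extend $z_n=1-\zeta_nv_n$ periodically from $Y_n$. For large $n$,

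$$L_{A_n}^*z_n+V_nz_n=g_n+\operatorname{div}e_n,\tag{4.26}$$

where, on $Y_n$,
$$g_n=v_n\partial_t\zeta_n+A_n^T\nabla v_n\cdot\nabla\zeta_n,\qquad e_n=v_nA_n^T\nabla\zeta_n.$$

By (P1), $v_n\le C(r/\varepsilon)^N\le C\varepsilon^2$ at parabolic distance of order $\varepsilon$ from the origin. Caccioppoli's inequality then gives
$$\int_{Y_n\cap\{\zeta_n\ne1\}}|\nabla v_n|^2\le C\varepsilon^2|Y_n|.$$
So $e_n\to0$ uniformly, and the mean of $g_n^2$ over a cell is bounded. Integrating (4.26) over a cell, we see that the mean of $g_n$ is $M\operatorname{Cap}_A(l_n1_H)$. Hence $g_n\rightharpoonup M\operatorname{Cap}_A(H)$ in $L^2(Q_T)$.

The mass and energy estimates give $\int_{Y_n}v_n\le C\varepsilon^2r^N$ and $\int|\nabla v_n|^2\le Cr^N$. Since $r^N=M|Y_n|$ and $0\le z_n\le1$, we have $z_n\to1$ and $\nabla z_n\rightharpoonup0$ in $L^2(Q_T)$.

For $\phi\in C_c^\infty(Q_T)$, use $\phi z_n$ as test function in the equation of $y_n$, and $\phi y_n$ in (4.26). Subtracting, we obtain
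$$\int\big(-y_nz_n\partial_t\phi+z_nA_n\nabla y_n\cdot\nabla\phi-y_nA_n\nabla\phi\cdot\nabla z_n+g_ny_n\phi\big)=\int\big(f\phi z_n+e_n\cdot\nabla(\phi y_n)\big).$$
The above convergences let us pass to the limit in each term. This gives $\partial_ty-a\Delta y+M\operatorname{Cap}_A(H)y=f$. We conclude by (2.10) and uniqueness. ∎

## 5. Optimality of the bounds and a consequence for design problems

In this section, $c_N$ and $C_N$ are positive constants depending only on $N$, and $\gamma,\kappa$ are given by (3.23).

The idea is that a hole has small capacity if the particles which meet it would meet it many times. We construct a staircase with about $\sqrt\gamma$ generations of steps. At each generation, a shear flow carries the particles along about $\kappa$ consecutive steps. For the heat equation, on the other hand, consecutive steps barely interact.

**Proposition 5.1.** *Let $\alpha\beta\ge1$, and assume that $N\ge2$ or $\alpha=\beta$. There exist a finite union of boxes $H$ and $A\in M_\alpha^\beta(\mathbb R^{N+1})$, equal to $\alpha I$ for large $|t|$, such that*
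$$\operatorname{Cap}_1(H)\ge c_N,\qquad\operatorname{Cap}_A(H)\le C_N\,\alpha^{1/4}\beta^{-3/4}.\tag{5.27}$$

**Proof.** *Step 1. The staircase.* Let $p=\lceil\sqrt\gamma\,\rceil$, and let $m\ge2\kappa$ be a large even integer, to be fixed in Step 4. For $s\in(0,1)$, denote by $d_k(s)$ the $k$-th digit of $s$ in base $m$. For $0\le k\le p$, set
$$\theta_k(s)=\gamma^{-1}\sum_{i=1}^kd_i(s)m^{-2i},\qquad\eta_k=\gamma^{-1}m^{-2k-1}.$$
Let $T_k$ be the union of the $m^k$ disjoint intervals $(\theta_k(s),\theta_k(s)+\eta_k)$. These sets decrease with $k$. Define
$$\Sigma=\{(x,t):x\in(0,1)^N,\ 0<t-\theta_p(x_1)<\eta_p\},\qquad\nu=\eta_p^{-1}1_\Sigma.$$
Then $\int_{\mathbb R}\nu(x,t)\,dt=1$ for $x\in(0,1)^N$, and
$$0<t-\theta_k(x_1)<\eta_k,\qquad\forall(x,t)\in\Sigma,\quad0\le k\le p.\tag{5.28}$$

*Step 2. Its energy for the heat equation.* Integrating the heat kernel in the last $N-1$ variables, we bound $E_1(\nu)$ by the corresponding one-dimensional energy. Split the pairs $(y,s),(x,t)\in\Sigma$, $s<t$, according to the first digit in which $y_1$ and $x_1$ differ.

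The pairs whose first $p$ digits agree contribute at most one, since the potential of a single step is at most one.

If the first difference is at the digit $k\le p$, put $j=d_k(x_1)-d_k(y_1)$. By (5.28), $j\ge1$ and
$$j/2\le\gamma m^{2k}(t-s)\le2j.$$
So the one-dimensional kernel is at most $m^k\sqrt\gamma\exp(-\gamma m^{2k}|x_1-y_1|^2/(8j))$. For given $k$ and $j$, there are at most $m^k$ pairs of intervals of length $m^{-k}$. After rescaling, and using $\gamma\ge1$, their total contribution is at most
$$\sqrt\gamma\int_0^1\!\!\int_j^{j+1}e^{-\gamma(x-y)^2/(8j)}dx\,dy\le\sqrt\gamma\int_{j-1}^\infty ze^{-\gamma z^2/(8j)}dz\le\frac{4j}{\sqrt\gamma}e^{-(j-1)^2/(8j)}.$$
Summing in $j$ and $k$, we obtain, with absolute constants,
$$E_1(\nu)\le1+Cp\gamma^{-1/2}\le C'.\tag{5.29}$$

*Step 3. The coefficients.* If $\kappa<2$, take $A=\alpha I$. If $\kappa\ge2$, let
$$\psi(s)=s-\lfloor s\rfloor-\tfrac12,\qquad J\xi=(\xi_2,-\xi_1,0,\dots,0),$$
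and define
$$A(x,t)=\alpha I+\gamma\psi(m^kx_2)J\qquad\text{for }t\in T_{k-1}\setminus T_k,\quad1\le k\le p,\tag{5.30}$$
with $A=\alpha I$ at all other times. We have $A\xi\cdot\xi=\alpha|\xi|^2$ and
$$|A\xi|^2\le(\alpha^2+\alpha\beta/4)|\xi|^2\le\alpha\beta|\xi|^2.$$
Hence $A\in M_\alpha^\beta(\mathbb R^{N+1})$.

*Step 4. The potential of $\nu$ for $A$.* Let $q_k(x)$ be the cube of the grid $m^{-k}\mathbb Z^N$ which contains $x$. Call $x\in(0,1)^N$ *$k$-good* if $d_k(x_1)\ge m/2$ and $x$ lies in the open cube concentric with $q_k(x)$ and of half its side. We claim that, for $m$ large enough,

$$G_A\big(\nu1_{q\times\mathbb R}\big)(x,t)\ge c_N,\qquad q=q_k(x)-jm^{-k}e_1,\tag{5.31}$$

whenever $(x,t)\in\Sigma$, $1\le k\le p$, $x$ is $k$-good, and $j$ is an integer with $1\le j\le\kappa$.

Translate the lower corner of $q$ to the origin, and the value of $\theta_k$ on $q$ to time zero. Then dilate space by $m^k$ and time by $m^{2k}$. The source becomes a nonnegative function supported in $0\le s\le1/(\gamma m)$, whose time integral is $1_{(0,1)^N}$. The point $(x,t)$ becomes $(x',t')$, with
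$$x'\in je_1+(\tfrac14,\tfrac34)^N,\qquad0<t'-j/\gamma<1/(\gamma m).$$
If $\kappa<2$, then $j=1$ and $\alpha/\gamma\in(\frac12,1]$, and (5.31) follows from the formula for the heat kernel.

Let $\kappa\ge2$. On $(0,t')$, the rescaled matrix agrees with
$$A^0=\alpha I+\gamma\psi(x_2)J$$
outside $j+1$ time intervals of length $1/(\gamma m)$. Its values at other times are irrelevant, and we replace them by $A^0$. As $m\to\infty$, the resulting matrices tend to $A^0$ locally in measure, whatever the choices of $k,j,x,t$. By the convergence of the kernels noted in Section 2, the left-hand side of (5.31) equals $w(x',j/\gamma)+o(1)$, uniformly in these choices. Here $w\ge0$ solves
$$L_{A^0}w=0\ \text{ for }t>0,\qquad w(\cdot,0)=1_{(0,1)^N}.$$

In the strip $0<x_2<1$, we have $L_{A^0}=\partial_t-\alpha\Delta+\gamma\partial_{x_1}$. The maximum principle in the moving cube $x-\gamma te_1\in(0,1)^N$ gives there
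$$w(x,t)\ge e^{-N\pi^2\alpha t}\sin\big(\pi(x_1-\gamma t)\big)\prod_{i=2}^N\sin(\pi x_i).$$
Since $\alpha j/\gamma=j/\kappa\le1$, we get $w(x',j/\gamma)\ge2^{-N/2}e^{-N\pi^2}$. This proves (5.31), and we fix $m$.

*Step 5. The hole.* For given $x$, the cubes $q$ in (5.31) are pairwise disjoint. Indeed, the first coordinate of a point of $q$ first differs from $x_1$ at the digit $k$, and it differs there by $j$. Let $\mathcal N(x)$ be the number of $k\in\{1,\dots,p\}$ for which $x$ is $k$-good. Then
$$G_A\nu(x,t)\ge c_N\kappa\,\mathcal N(x)\quad\text{on }\Sigma.$$
The function $\mathcal N$ is at most $p$ and has mean $2^{-N-1}p$ on $(0,1)^N$. So $B=\{\mathcal N\ge2^{-N-2}p\}$ has measure at least $2^{-N-2}$. After removing a null set, $H=\Sigma\cap(B\times\mathbb R)$ is a finite union of boxes.

Lemma 3.1(ii), applied to $\nu1_H$, and (5.29) give
$$\operatorname{Cap}_1(H)\ge\frac{|B|^2}{2E_1(\nu)}\ge c_N.$$
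Lemma 3.1(i) gives
$$\operatorname{Cap}_A(H)\le\frac{C_N}{\kappa p}\le\frac{C_N}{\kappa\sqrt\gamma}=C_N\,\alpha^{1/4}\beta^{-3/4}.\qquad∎$$

**Theorem 5.2.** *Let $N\ge2$ and $0<\alpha\le\beta$.*

(i) *There exist finite unions of boxes $H_n$, matrices $A_n\in M_\alpha^\beta(Q_T)$ converging in measure to $\alpha I$, and constants $\mu,F>0$, such that*
$$(I,H_n)\to(I,\mu),\qquad(A_n,H_n)\to(\alpha I,F\mu),\qquad F\le C_NF_-.$$

(ii) *If $\alpha\beta\ge1$ or $\alpha=\beta$, there exist finite unions of boxes $H_n$ and constants $\mu,F>0$, such that*
$$(I,H_n)\to(I,\mu),\qquad(\beta I,H_n)\to(\beta I,F\mu),\qquad F\ge c_NF_+.$$

*In the same cases, the corresponding inequality in (3.22) is optimal up to a factor depending only on $N$.*

**Proof.** By Proposition 4.2, it is enough to find $H$ and $A$ such that $F=\operatorname{Cap}_A(H)/\operatorname{Cap}_1(H)$ has the required size. Proposition 5.1 gives (i) when $\alpha\beta\ge1$.

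For the other cases, set $H^a=\{(x,at):(x,t)\in H\}$. A change of the time scale gives
$$\operatorname{Cap}_{ab}(H)=\operatorname{Cap}_b(H^a).\tag{5.32}$$
Consider $H_L=(0,1)^N\times(0,L)$ and $\Phi(L)=\int_0^L\min\{1,s^{-N/2}\}\,ds$. We have $G_11_{H_L}\le\Phi(L)$ everywhere, and $G_11_{(0,1)^N\times(-L,L)}\ge c_N\Phi(L)$ on $H_L$. By Lemma 3.1,
$$\frac{L}{2\Phi(L)}\le\operatorname{Cap}_1(H_L)\le\frac{C_NL}{\Phi(L)}.$$
Since $N\ge2$, $\Phi(aL)/\Phi(L)\to1$ as $L\to\infty$. By (5.32), for every $a>0$ and $L$ large,
$$c_Na\le\frac{\operatorname{Cap}_a(H_L)}{\operatorname{Cap}_1(H_L)}\le C_Na.$$
Taking $a=\alpha$ gives (i) when $\alpha\beta\le1$. Taking $a=\beta$ gives (ii) when $\alpha\beta\ge1$.

It remains to consider $\alpha=\beta=a<1$ in (ii). Proposition 5.1 provides $H$ with $\operatorname{Cap}_{1/a}(H)\le C_N\sqrt a\operatorname{Cap}_1(H)$. By (5.32), the set $H^{1/a}$ has the required property.

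Finally, by Definition 2.2, the capacity of a bounded open set is the limit of the capacities of a compact exhaustion. So the examples also give optimality among compact sets. ∎

To see the effect on a design problem, take $f=1$, and let the cost be the total temperature
$$\mathcal J(A,H)=\int_{Q_T}y\,dx\,dt.$$
For cylindrical holes, an eigenfunction expansion shows that $\mathcal J(aI,H)$ is nonincreasing in $a$. With moving holes, a better conductor can give a much larger cost.

**Corollary 5.3.** *Let $N\ge2$ and $\beta\ge1$. There exist finite unions of boxes $H,H'$ and $A\in M_1^\beta(Q_T)$ such that*
$$\mathcal J(\beta I,H)\ge c_N\beta^{1/2}\mathcal J(I,H)>0,\qquad\mathcal J(A,H')\ge c_N\beta^{3/4}\mathcal J(I,H')>0.$$

**Proof.** For $a,q,M>0$, let $y_M$ be the solution of (2.9) with $A=aI$, $V=Mq$ and $f=1$. Since $0\le y_M\le1/(Mq)$, the equation shows that $Mqy_M\to1$ weakly-$*$ in $L^\infty(Q_T)$ as $M\to\infty$. Hence $M\int_{Q_T}y_M\to|Q_T|/q$.

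Apply Proposition 4.2 to the examples of Proposition 5.1 with $\alpha=\beta$ and with $\alpha=1$. Letting first $n\to\infty$ and then $M\to\infty$, the ratio of the costs tends to the inverse ratio of the capacities. The result follows from (5.27). ∎

**Remark 5.4.** The matrices (5.30) are not symmetric. For symmetric matrices with $I\le A_n\le\beta I$, our results place the smallest possible $F$ between $c\beta^{-3/4}$ and $C_N\beta^{-1/2}$, and we do not know its order. We also do not know whether the upper bound $F_+$ is optimal when $\alpha<\beta$ and $\alpha\beta<1$.
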